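# Matrix algebras to which all Toeplitz matrices almost-belong

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast construction of an optimal rank preconditioner for $A$ in the algebra generated by $W$ requires $AW-WA$ to have small rank. We ask which matrices $W$ meet this requirement for every Toeplitz $A$. Let $A$ run over the Toeplitz, the Toeplitz plus Hankel, or the symmetric Toeplitz matrices of order $n$, with any number of levels. We prove that the largest rank of $MA-AN$ equals an explicit minimum over rational functions, provided that it is at most $n-2$ (at most $\lfloor n/2\rfloor-3$ in the symmetric case). For one level this describes all generators with bounded commutator rank. In the Toeplitz case they are the bounded rank perturbations of rational functions of bounded degree of a $\varphi$-cyclic shift. For one level and $n\ge10$ we also find all algebras with a normal non-derogatory generator that attain the least rank, which is $2$ for Toeplitz and $4$ for Toeplitz plus Hankel matrices. For two levels of size $k\ge3$, no non-derogatory generator and no invertible Sylvester or Stein operator improves on the classical displacement rank $2k$.

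## 1 Introduction

Tudisco, Di Fiore and Tyrtyshnikov [TDT] say that $A$ *almost-belongs* to the algebra generated by $W$ when the rank of $AW-WA$ stays bounded as the order grows. Under this hypothesis they carry the black-dot algorithm of [OT] from circulants to other algebras, and they verify it family by family. In this work we ask the converse question: to which algebras do all Toeplitz matrices almost-belong?

Displacement rank goes back to [KKM]. Many pairs $(M,N)$ are known for which $MA-AN$ has small rank on Toeplitz or Toeplitz plus Hankel matrices [HJR], [GKO], [BD], [D], and operators built from companion matrices are treated in [BJMS]. These works start from chosen pairs. We are not aware of a description of all suitable pairs, or of a lower bound valid for all of them.

The closest results concern Hardy spaces [Da], [Gu], [GW]. Guo and Wang prove that an operator on $H^2(\mathbb D^d)$ commutes with all analytic Toeplitz operators modulo finite rank if and only if it is a finite rank perturbation of some $T_g$. Here $g$ is rational plus bounded analytic when $d=1$, and bounded analytic when $d\ge2$. That theorem gives no values for the ranks, and it does not cover sequences of matrices, which need not be bounded or convergent. The negative results on multilevel preconditioning in [ST] concern clustering rather than displacement rank.

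### 1.1 Notations

Fix level sizes $n_1\ge\dots\ge n_d$ and set
$$n=n_1\cdots n_d,\qquad m=n/n_1 .$$
Thus $m=1$ in the one-level case $d=1$. Rows and columns are indexed by $\Lambda=\prod_i\{0,\dots,n_i-1\}$ in lexicographic order. We consider three linear spaces of complex matrices:

- $\mathsf T$, the Toeplitz matrices $(t_{j-k})_{j,k\in\Lambda}$;
- $\mathsf{TH}$, the Toeplitz plus Hankel matrices $(t_{j-k}+h_{j+k})_{j,k\in\Lambda}$;
- $\mathsf S$, the matrices $A\in\mathsf T$ with $A^T=A$.

We write $[A,B]=AB-BA$, and $J$ is the reverse identity. The algebra of polynomials in $W$ is $\mathscr A(W)$. A matrix is *non-derogatory* if all its eigenvalues have geometric multiplicity one.

Let $\mathbb K=\mathbb C(z_1,\dots,z_d)$ and $\check f(z)=f(z_1^{-1},\dots,z_d^{-1})$. The field $\mathbb K$ has dimension two over $\mathbb F=\{f\mid \check f=f\}$. We identify $x\in\mathbb C^n$ with the polynomial $\sum_{k\in\Lambda}x_kz^k$, so that $\mathbb C^n$ becomes a subspace $V\subset\mathbb K$.

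If $r=u/v$ with $u,v$ coprime polynomials, $\deg r$ is the vector $\delta$ with $\delta_i=\max(\deg_{z_i}u,\deg_{z_i}v)$. Constants have degree $0$. Finally, $V_\delta$ is the space of polynomials of degree less than $n_i-\delta_i$ in each $z_i$.

## 2 Three families of matrix algebras

We recall the algebras used in [TDT].

*$\varphi$-circulant algebras.* For an $m\times m$ matrix $\Phi$, consider the matrix with $n_1\times n_1$ blocks
$$\Pi_\Phi=\begin{pmatrix}&I&&\\&&\ddots&\\&&&I\\ \Phi&&&\end{pmatrix}.$$
Its eigenvalues are the $n_1$-th roots of those of $\Phi$. It is unitary and non-derogatory exactly when $\Phi$ is. For $d=1$ and $|\varphi|=1$ we obtain the algebra $\mathcal C_\varphi=\mathscr A(\Pi_\varphi)$, diagonalized by a scaled unitary Fourier matrix $F_\varphi$.

*Trigonometric algebras.* Let $d=1$ and $X=\Pi_0+\Pi_0^T$. The matrix $X_\mu$ is obtained by replacing the first row of $X$ with $(\mu_1,\mu_2,0,\dots,0)$ and the last with $(0,\dots,0,\mu_3,\mu_4)$. Sixteen choices of $\mu$ give the trigonometric algebras $\mathscr A(X_\mu)$. Nine of these generators are symmetric.

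*Hartley-type algebras.* Let $d=1$, $\varphi=\pm1$ and $Y_\varphi=\Pi_\varphi+\Pi_\varphi^T$. The symmetric $\varphi$-circulants form the algebra $\mathscr A(Y_\varphi)$, and the skew-symmetric ones form the space $(\Pi_\varphi-\Pi_\varphi^T)\mathscr A(Y_\varphi)$. The eight algebras of [BoD] can therefore be written as
$$\mathcal H=\mathscr A(Y_\varphi)+G\,\mathscr A(Y_\varphi),\qquad G=J\Pi_\varphi^e\ \text{ or }\ G=J\Pi_\varphi^e(\Pi_\varphi-\Pi_\varphi^T),\quad e\in\{0,1\}.\tag{1}$$
Each consists of all matrices diagonalized by one real orthogonal transform.

## 3 Optimal displacement rank

Almost-belonging depends on the generator and not only on the algebra. We measure it as follows.

**Definition 3.1.** For $\mathsf L\in\{\mathsf T,\mathsf{TH},\mathsf S\}$ and $n\times n$ matrices $M,N,W$, set
$$\rho_{\mathsf L}(M,N)=\max_{A\in\mathsf L}\operatorname{rank}(MA-AN),\qquad \rho_{\mathsf L}(W)=\rho_{\mathsf L}(W,W).$$

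Every sequence of matrices from $\mathsf L$ almost-belongs to $\mathscr A(W_n)$ if and only if $\rho_{\mathsf L}(W_n)$ is bounded. The maximum is attained outside a proper algebraic subset of $\mathsf L$. Since $\mathsf L$ contains $I$ and is spanned by its Hermitian elements, the maximum is also attained at positive definite matrices.

**Problem 1.** Find all sequences of generators $W_n$ for which $\rho_{\mathsf L}(W_n)$ is bounded.

**Problem 2.** Find the least values of $\rho_{\mathsf T}(W)$ and, for one level, of $\rho_{\mathsf{TH}}(W)$ over the normal non-derogatory $W$. Find the algebras that attain them.

We reduce both problems to a formula for $\rho_{\mathsf L}(M,N)$.

## 4 The computation of $\rho_{\mathsf L}(M,N)$

We use the standard description of structured matrices by linear functionals (see e.g. [MP]). For $x,y\in\mathbb K$ put
$$\langle x,y\rangle=\check xy\quad(\mathsf L=\mathsf T,\mathsf{TH}),\qquad \langle x,y\rangle=\check xy+x\check y\quad(\mathsf L=\mathsf S).$$
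A linear functional $\ell$ on the Laurent polynomials defines a matrix $A_\ell$ by $x^TA_\ell\, y=\ell(\langle x,y\rangle)$. The first pairing gives exactly the matrices of $\mathsf T$, and the second gives those of $\mathsf S$. Similarly, the Hankel matrices are those with $x^THy=\ell(xy)$.

**Definition 4.1.** A *multiplier* for $\mathsf S$ is a map $\theta:\mathbb K\to\mathbb K$ of the form
$$\theta y=gy+h\check y,\qquad g,h\in\mathbb K .$$
It is a multiplier for $\mathsf T$ if $h=0$, and for $\mathsf{TH}$ if $h=0$ and $\check g=g$. Its *transpose* is $\theta'x=\check gx+h\check x$. Given $M$ and $N$, we set
$$a(\theta)=\operatorname{rank}(M^T-\theta'),\qquad b(\theta)=\operatorname{rank}(N-\theta),$$
where both differences are $\mathbb C$-linear maps from $V$ to $\mathbb K$.

In each case $\langle\theta'x,y\rangle=\langle x,\theta y\rangle$. By a dimension count over $\mathbb F$, the multipliers for $\mathsf S$ are all the $\mathbb F$-linear maps of $\mathbb K$.

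**Theorem 4.2.** Let $\rho=\rho_{\mathsf L}(M,N)$. Then $\rho\le a(\theta)+b(\theta)$ for every multiplier $\theta$ for $\mathsf L$. If
$$\rho\le n-2\quad(\mathsf L=\mathsf T,\mathsf{TH}),\qquad\text{or}\qquad \rho\le\lfloor n/2\rfloor-3\quad(\mathsf L=\mathsf S),\tag{2}$$
then
$$\rho=\min_\theta\,\bigl(a(\theta)+b(\theta)\bigr).$$

We need two lemmas. The first is due to Flanders and Atkinson [F], [A].

**Lemma 4.3.** Let $D_0$ have maximal rank $\rho$ in a linear space of complex matrices. Choose vectors with $x_i^TD_0y_j=\delta_{ij}$ for $1\le i,j\le\rho$. If $x^TD_0=0$ and $D_0y=0$, then every $D$ in the space satisfies
$$x^TDy=0,\qquad \sum_{i=1}^\rho(x^TDy_i)(x_i^TDy)=0 .$$

*Proof.* The matrix $[x_1,\dots,x_\rho,x]^T(D_0+tD)[y_1,\dots,y_\rho,y]$ is singular for all $t$. For small $t$ its leading $\rho\times\rho$ block is invertible, so the Schur complement
$$t\,x^TDy-t^2\sum_i(x^TDy_i)(x_i^TDy)+O(t^3)$$
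vanishes identically. ∎

**Lemma 4.4.** For every $e\in\mathbb K$ and every $\delta$,
$$\dim_{\mathbb C}(V_\delta\cap\mathbb Fe)\le\lceil \tfrac12\dim V_\delta\rceil .$$

*Proof.* Let $\alpha(y)$ and $\beta(y)$ be the lexicographically largest and smallest exponents of a polynomial $y\neq0$. Two nonzero elements of the intersection satisfy $y_1\check y_2=\check y_1y_2$. Comparing largest exponents shows that $\alpha(y)+\beta(y)$ has a constant value $c$ on the intersection.

If the intersection has dimension $s$, then $\alpha$ takes $s$ distinct values $k$ on it. For each of them $k\ge c-k$, and both $k$ and $c-k$ are exponents of monomials in $V_\delta$. This gives at least $2s-1$ distinct monomials. ∎

*Proof of Theorem 4.2.* For $x,y\in V$ put $B(x,y)=\langle M^Tx,y\rangle-\langle x,Ny\rangle$. For a multiplier $\theta$ put $P=M^T-\theta'$ and $Q=N-\theta$. Then
$$x^T(MA_\ell-A_\ell N)y=\ell(B(x,y)),\qquad B(x,y)=\langle Px,y\rangle-\langle x,Qy\rangle.\tag{3}$$
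For a Hankel matrix we have
$$x^T(MH-HN)y=\ell\bigl((M^Tx)\,y-x\,(Ny)\bigr).\tag{4}$$
The form (3) vanishes on $\ker P\times\ker Q$, and so does (4) when $\theta$ is a multiplier for $\mathsf{TH}$. These kernels have codimensions $a(\theta)$ and $b(\theta)$. Hence $\rho\le a(\theta)+b(\theta)$.

Now assume (2). Call a subspace $K\subset V$ *large* if $K\ne0$ in the cases $\mathsf T,\mathsf{TH}$, or if $\dim K>\lceil n/2\rceil$ in the case $\mathsf S$. If $K$ is large and $f\in\mathbb K$, then
$$\langle K,f\rangle=0\ \text{ or }\ \langle f,K\rangle=0\quad\Longrightarrow\quad f=0.\tag{5}$$
For the first pairing this holds because $\mathbb K$ is a field. For the second, $K$ spans $\mathbb K$ over $\mathbb F$ by Lemma 4.4, the pairing is $\mathbb F$-bilinear, and $\langle f,f\rangle=2f\check f$.

Apply Lemma 4.3 to the space $\{MA-AN\mid A\in\mathsf L\}$. The kernels $K_1=\ker D_0^T$ and $K_2=\ker D_0$ have dimension $n-\rho$, so they are large.

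*Construction of the multiplier.* The first identity of Lemma 4.3 holds for every $\ell$, hence $B(K_1,K_2)=0$.

In the cases $\mathsf T,\mathsf{TH}$, choose $u_1\ne0$ in $K_2$ and let $\theta$ be multiplication by $g=(Nu_1)/u_1$. In the case $\mathsf S$, choose an $\mathbb F$-basis $u_1,u_2\in K_2$ of $\mathbb K$ and let $\theta$ be the $\mathbb F$-linear map with $\theta u_i=Nu_i$.

For $x\in K_1$ we get $\langle Px,u_i\rangle=B(x,u_i)=0$, so $Px=0$. It follows that $\langle K_1,Qy\rangle=0$ for $y\in K_2$, and (5) gives $Qy=0$. Thus
$$K_1\subset\ker P,\qquad K_2\subset\ker Q.\tag{6}$$
In the case $\mathsf{TH}$ the form (4) also vanishes on $K_1\times K_2$ for all $\ell$. This says $\check gxy=gxy$, so $\check g=g$, as required.

*Proof that $a(\theta)+b(\theta)\le\rho$.* Let $x\in K_1$ and $y\in K_2$. By (3) and (6),
$$p_i=\langle Px_i,y\rangle=B(x_i,y),\qquad q_i=\langle x,Qy_i\rangle=-B(x,y_i)$$
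are Laurent polynomials. The second identity of Lemma 4.3 reads $\sum_i\ell(p_i)\ell(q_i)=0$ for all $\ell$. Polarize it, taking evaluation at $w\in(\mathbb C\setminus\{0\})^d$ as one of the two functionals. We obtain
$$\sum_ip_i(w)\,q_i+\sum_iq_i(w)\,p_i=0.\tag{7}$$

Choose $w$ so that all the functions $Qy_i$ are regular at $w$ and at $w^{-1}$. Restrict $x$ to the subspace of $K_1$ defined by $\check x(w)=0$, and in the case $\mathsf S$ also by $x(w)=0$. By (2) this subspace is still large. On it every $q_i(w)$ vanishes, so (7) and (5) give
$$\sum_ip_i(w)\,Qy_i=0 .$$
Apply any $\mathbb C$-linear functional $\psi:\mathbb K\to\mathbb C$. Since the admissible points $w$ are dense, we find
$$\Bigl\langle\sum_i\psi(Qy_i)\,Px_i,\ y\Bigr\rangle=0\qquad\text{for all }y\in K_2 .$$
A second use of (5) yields
$$\sum_i\psi(Qy_i)\,Px_i=0.\tag{8}$$

The $x_i$ together with $K_1$ span $V$, and so do the $y_i$ together with $K_2$. By (6), the map $c\mapsto\sum_ic_iPx_i$ on $\mathbb C^\rho$ therefore has rank $a(\theta)$. Likewise, as $\psi$ varies, the vectors $(\psi(Qy_i))_i$ fill a subspace of $\mathbb C^\rho$ of dimension $b(\theta)$. By (8) this subspace lies in the kernel of that map. Hence $a(\theta)+b(\theta)\le\rho$. ∎

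For $\mathsf T$, the bound $n-2$ cannot be replaced by $n-1$. Take $d=1$, $n=3$ and $M=N=X$. The matrix $J[X,A]$ is skew-symmetric for $A\in\mathsf T$, so $\rho_{\mathsf T}(X)\le2$. On the three pairs from $\{1,z,z^2\}$, the alternating expression $(Xu)v-u(Xv)$ takes the independent values $-1$, $z^3-z$, $z^4$. Thus $X$ acts as a multiplication on no plane, and $a(\theta),b(\theta)\ge2$ for every $\theta$.

To use the theorem we must relate $a$ and $b$ to degrees. The formula $Jy=z_1^{n_1-1}\cdots z_d^{n_d-1}\check y$ extends $J$ to a multiplier for $\mathsf S$ with $J'=J$. Its two eigenspaces $\mathbb K_\pm$ are lines over $\mathbb F$, with projectors $\pi_\pm=\frac12(I\pm J)$. For any multiplier $\theta$ and signs $\varepsilon,\eta$, the restriction of $\pi_\varepsilon\theta$ to $\mathbb K_\eta$ is multiplication by some $r_{\varepsilon\eta}\in\mathbb K$.

**Lemma 4.5.** Let $b=b(\theta)$.

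1. If $r=u/v$ is in lowest terms, then $\{y\in V\mid ry\in V\}=vV_{\deg r}$. In particular, if $\theta$ is multiplication by $r$, then $\dim V_{\deg r}\ge n-b$.
2. For any multiplier, $\dim V_{\deg r_{\varepsilon\eta}}\ge n-2b-2$.

The same bounds hold with $\theta'$ and $a(\theta)$ in place of $\theta$ and $b$.

*Proof.* For a polynomial $y$, the product $ry$ is a polynomial exactly when $y=vq$. Both $vq$ and $uq$ lie in $V$ exactly when $q\in V_{\deg r}$. This proves the first claim, because $ry=Ny\in V$ on $\ker(N-\theta)$.

The space $\ker(N-\theta)\cap\mathbb K_\eta$ has dimension at least $\lfloor n/2\rfloor-b$. On it $r_{\varepsilon\eta}y=\pi_\varepsilon Ny\in V$. If $r_{\varepsilon\eta}=u/v$ has degree $\delta$, this space is therefore contained in $v(V_\delta\cap v^{-1}\mathbb K_\eta)$. Lemma 4.4 gives $\lfloor n/2\rfloor-b\le\lceil\frac12\dim V_\delta\rceil$, which implies the second claim. ∎

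## 5 Rational-plus-low-rank splitting of a generator

In this section $d=1$. We solve Problem 1 by showing that the generator itself must split into a structured part and a part of low rank.

**Theorem 5.1.** Let $W$ be any $n\times n$ matrix such that $\rho=\rho_{\mathsf L}(W)$ satisfies (2). There are rational functions $g,h$ such that, for all but finitely many $\varphi$ of modulus one, the following holds.

1. If $\mathsf L=\mathsf T$, then $W=g(\Pi_\varphi)+R$, with $\deg g\le\rho/2$ and $\operatorname{rank}R\le\rho/2$.
2. If $\mathsf L=\mathsf{TH}$, the same is true, and $g(z)=g(1/z)$.
3. If $\mathsf L=\mathsf S$, then $W=g(\Pi_\varphi)+h(\Pi_\varphi)J+R$, with $\deg g,\deg h\le8(\rho+1)$ and $\operatorname{rank}R\le\rho$.

Conversely, any matrix of the respective form, with $h=0$ in the first two cases, satisfies
$$\rho_{\mathsf L}(W)\le2(\deg g+\deg h+\operatorname{rank}R).$$
Hence all matrices of $\mathsf L$ almost-belong to $\mathscr A(W_n)$ if and only if the $W_n$ have the respective form with bounded degrees and bounded $\operatorname{rank}R$. Here $g,h,\varphi$ may depend on $n$.

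*Proof.* If $\zeta^n=\varphi$, then $(\Pi_\varphi^Tx)(\zeta)=\zeta x(\zeta)$ and $(\Pi_\varphi y)(\zeta^{-1})=\zeta y(\zeta^{-1})$. So, if $g$ has no pole among these $n$ points $\zeta$,
$$(g(\Pi_\varphi)^Tx)(\zeta)=g(\zeta)x(\zeta),\qquad (g(\Pi_\varphi)y)(\zeta^{-1})=g(\zeta)y(\zeta^{-1}).\tag{9}$$
An element of $V$ is determined by its values at $n$ points. Take $\theta$ from Theorem 4.2, so that $a+b=\rho$.

In the first two cases $\theta$ is multiplication by some $r$, and we set $g=\check r$. By (9), $W$ agrees with $g(\Pi_\varphi)$ on $\ker(W-\theta)$, and their transposes agree on $\ker(W^T-\theta')$. Thus $\operatorname{rank}R\le\min(a,b)\le\rho/2$. Lemma 4.5 gives $\deg g\le\min(a,b)$.

In the third case
$$\theta=\sum_{\varepsilon,\eta}r_{\varepsilon\eta}\pi_\eta=r+sJ,$$
where $r$ and $s$ are linear combinations of the four functions $r_{\varepsilon\eta}$. By Lemma 4.5 each of the four has degree at most $2b+2$. Set $g=\check r$ and $h=\check s$. By (9), $W$ agrees with $g(\Pi_\varphi)+h(\Pi_\varphi)J$ on $\ker(W-\theta)$, which has codimension $b\le\rho$.

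For the converse, take $M=N=g(\Pi_\varphi)$ and let $\theta$ be multiplication by $\check g$. Then (9) and Lemma 4.5 give $a,b\le\deg g$, so this term contributes at most $2\deg g$ to the rank. The term $R$ contributes at most $2\operatorname{rank}R$. Every $A\in\mathsf S$ commutes with $J$, so $[h(\Pi_\varphi)J,A]=[h(\Pi_\varphi),A]J$ has rank at most $2\deg h$.

Finally, if $\rho_{\mathsf L}(W_n)$ is bounded, then (2) fails for only finitely many $n$. For these we take $R=W_n$. ∎

In [TDT] the algebra is required, as a separate hypothesis, to have a fast transform. Up to a logarithmic factor, this follows from almost-belonging.

**Proposition 5.2.** Let $W=UDU^*$ be non-derogatory, with $U$ unitary and $D$ diagonal, and let $\rho=\rho_{\mathsf T}(W)\le n-2$. Then $U=F_\varphi C$ for some $\varphi$, where $C$ is Cauchy-like of displacement rank at most $\rho/2$. Given its nodes and generators, $U$ and $U^*$ can be applied in $O(\rho\,n\log^2n)$ arithmetic operations.

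*Proof.* Write $W=g(\Pi_\varphi)+R$ as in Theorem 5.1. Since $W$ is non-derogatory, $g$ is not constant. We may therefore choose $\varphi$ so that the diagonal matrix $\Omega=F_\varphi^*g(\Pi_\varphi)F_\varphi$ has no eigenvalue in common with $D$. For $C=F_\varphi^*U$ we have $CD-\Omega C=F_\varphi^*RU$. Hence $C$ is a sum of at most $\rho/2$ diagonally scaled Cauchy matrices. A Cauchy matrix of order $n$ can be applied in $O(n\log^2n)$ operations [G]. ∎

The next result shows that an algebra with a real transform accepts Hankel matrices at no extra cost.

**Proposition 5.3.** If $W^T=W$ and $\rho_{\mathsf T}(W)\le n-2$, then $\rho_{\mathsf{TH}}(W)=\rho_{\mathsf T}(W)$.

*Proof.* Let multiplication by $g$ attain the minimum in Theorem 4.2. Since $a+b<n$, some $x\ne0$ satisfies both $W^Tx=\check gx$ and $Wx=gx$. Thus $\check g=g$, and $g$ is also a multiplier for $\mathsf{TH}$. ∎

## 6 Algebras of least displacement rank

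### 6.1 $\varphi$-circulant algebras

We return to an arbitrary number of levels. If $\delta_i\ge1$ for some $i$, then
$$\dim V_\delta\le n-n/n_i\le n-m.\tag{10}$$
For $n_1\ge2$, equality throughout requires that $\delta$ be the $i$-th unit vector and that $n_i=n_1$.

**Theorem 6.1.** Let $n_1\ge3$. Suppose that $M$ and $N$ have no common eigenvalue, or that $M=N$ is non-derogatory. Then
$$\rho_{\mathsf T}(M,N)\ge2m,\qquad \rho_{\mathsf S}(M,N)\ge m-2 .$$
The first bound is attained under either hypothesis.

*Proof.* Suppose $\rho_{\mathsf T}\le2m-1$. Then (2) holds, and some $g$ has $a+b=\rho_{\mathsf T}$. If $g$ were not constant, Lemma 4.5 and (10) would give $a,b\ge m$. So $g$ is a constant. It is then an eigenvalue of both $M$ and $N$ with geometric multiplicity at least two, which contradicts either hypothesis.

Suppose $\rho_{\mathsf S}\le m-3$. Again (2) holds, and we take $\theta$ with $a+b=\rho_{\mathsf S}$. If all four $r_{\varepsilon\eta}$ are constant, then $r_{+-}=r_{-+}=0$, so $\theta=\alpha I+\beta J$ with $\alpha,\beta\in\mathbb C$. In that case $\alpha+\beta$ is an eigenvalue of both matrices with geometric multiplicity at least $\lceil n/2\rceil-\rho_{\mathsf S}\ge3$, which is excluded. So $\theta$ is not of this form, and neither is $\theta'$. Each has a non-constant entry, and Lemma 4.5 and (10) give $a,b\ge(m-2)/2$. This is a contradiction.

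For $M=\Pi_\Phi$ and $N=\Pi_\Psi$, multiplication by $z_1^{-1}$ has $a=b=m$. To attain the first bound take $\Phi=I$ and $\Psi=-I$, or take $\Phi=\Psi$ unitary and non-derogatory. ∎

The first hypothesis says that the operator $A\mapsto MA-AN$ is invertible. The bounds also hold for invertible Stein operators $A\mapsto A-MAN$. Indeed,
$$(1-t^2)(A-MAN)=(I-tM)A(I-tN)-(M-tI)A(N-tI),$$
so for generic $t$ a Stein operator is a Sylvester operator up to invertible left and right factors.

Replacing $A$ by $U_1AU_2$, with $U_1,U_2$ invertible, only changes $M$ and $N$ by similarities. Thus no fixed pair of transforms turns all multilevel Toeplitz matrices into Cauchy-like, Vandermonde-like or Toeplitz-like matrices of displacement rank below $2m$ for an invertible operator. Moreover, if $m\to\infty$, there is no sequence of non-derogatory generators to whose algebras all multilevel Toeplitz matrices almost-belong. This remains true for the real symmetric positive definite ones.

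We now find the extremal algebras.

**Theorem 6.2.** Let $n_1\ge5$, and let $W$ be normal and non-derogatory with $\rho_{\mathsf T}(W)\le2m+1$. Then, possibly after exchanging two levels of size $n_1$,
$$\mathscr A(W)=\mathscr A(\Pi_\Phi)$$
for a unitary non-derogatory $\Phi$. In particular, for one level and $n\ge5$, the algebras $\mathcal C_\varphi$ are the only ones having such a generator with $\rho_{\mathsf T}\le3$.

*Proof.* Condition (2) holds. As above, the optimal multiplier is not constant, so $a,b\ge m$ and one of them equals $m$. Passing to $W^*$, and transposing the multiplier and conjugating its coefficients, exchanges $a$ and $b$. It also preserves the algebra. We may therefore assume $a=m$.

Write $\theta'=u/v$ in lowest terms. By Lemma 4.5 and the equality case of (10), we may assume that $\delta=\deg(u/v)$ is $(1,0,\dots,0)$ and that
$$W^T(vq)=uq\qquad\text{for all }q\in V_\delta .$$
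If $Wf=\lambda f$, it follows that
$$f^T\bigl((u-\lambda v)q\bigr)=0\qquad\text{for all }q\in V_\delta.\tag{11}$$
Write $u-\lambda v=sz_1-t$. Since $u$ and $v$ are independent, $(s,t)\ne0$, and different eigenvalues give non-proportional pairs.

Split $f$ into blocks $f_0,\dots,f_p\in\mathbb C^m$, where $p=n_1-1$. Then (11) says $sf_{k+1}=tf_k$. Hence $f_k=s^{p-k}t^kw$ for some $w\ne0$.

Let $f$ run over an orthonormal eigenbasis of $W$. Then $\sum_f\|f_k\|^2=m$ for every $k$. Combining the indices $k=0,1,p-1,p$ with signs $+,-,-,+$ gives
$$\sum_f\|w\|^2\,\bigl(|s|^2-|t|^2\bigr)\bigl(|s|^{2p-2}-|t|^{2p-2}\bigr)=0 .$$
All terms are nonnegative, so $|s|=|t|$ for each $f$.

The matrix $Z=\sum_f(t/s)ff^*$ is therefore unitary. Its eigenvalues are distinct, so it generates $\mathscr A(W)$. It satisfies $(Zx)_k=x_{k+1}$ for $k<p$ and all $x$. Its last block row is orthogonal to the others, hence has the form $(\Phi,0,\dots,0)$. Thus $Z=\Pi_\Phi$. ∎

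### 6.2 Trigonometric algebras

Let $d=1$, and let $\Theta$ be a Hermitian matrix that vanishes outside its four corner entries. We call *boundary algebra* the algebra of all matrices that are diagonal in an orthonormal basis of one of two kinds:

- the eigenbasis of $X+\Theta$, when its eigenvalues are distinct;
- a unit vector $f_\infty$ supported on the first and last coordinates, together with the eigenbasis of the compression of $X+\Theta$ to $f_\infty^\perp$, when the eigenvalues of this compression are distinct.

Corner modifications of $X$ are familiar from displacement decompositions [BD], [D]. We show that they, with the limiting cases of the second kind, exhaust the possibilities.

**Theorem 6.3.** Let $n\ge10$ and let $W$ be normal and non-derogatory. Then $\rho_{\mathsf{TH}}(W)\ge4$. If $\rho_{\mathsf{TH}}(W)\le5$, then $\mathscr A(W)$ is a boundary algebra. Conversely, every boundary algebra has a generator with $\rho_{\mathsf{TH}}=4$.

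*Proof.* Suppose $\rho_{\mathsf{TH}}(W)\le5$. The optimal multiplier is a non-constant rational function of $z+z^{-1}$, so its degree is even. Lemma 4.5 gives $a,b\ge2$, which proves the lower bound.

As before we may assume $a=2$. The multiplier then has degree two, and it equals $u/v$ for a basis $u,v$ of $\operatorname{span}(1+z^2,z)$. The argument leading to (11) shows that each vector $f$ of an orthonormal eigenbasis satisfies
$$s(f_{k-1}+f_{k+1})=tf_k,\qquad 1\le k\le n-2 .$$
The ratios $\tau=t/s\in\mathbb C\cup\{\infty\}$ are distinct. If $\tau=\infty$ occurs, its eigenvector $f_\infty$ is supported on the first and last coordinates.

Let $E$ be the orthogonal projector onto the span of the eigenvectors with finite $\tau$. Let $\Gamma$ be the projector onto the coordinates $1,\dots,n-2$. Put $Z=\sum_{\tau\ne\infty}\tau ff^*$. Then
$$\Gamma E=E\Gamma=\Gamma,\qquad \Gamma Z=\Gamma XE .$$

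We claim that $Z$ is Hermitian. Since $\Gamma Z\Gamma=\Gamma X\Gamma$, we have $\Gamma(Z-Z^*)\Gamma=0$. Hence $Z-Z^*$ has rank at most four, so at most four of the $\tau$ are non-real, and
$$\sum_{\tau\ne\infty}(\operatorname{Im}\tau)\,(\Gamma f)(\Gamma f)^*=0.\tag{12}$$
Each $f$ with finite $\tau$ extends to a two-sided solution of $f_{k-1}+f_{k+1}=\tau f_k$. Solutions belonging to different $\tau$ are independent. A combination of at most four of them obeys a recurrence of order at most eight whose extreme coefficients are $1$. Unless it is zero, it cannot vanish at $n-2\ge8$ consecutive indices. The vectors $\Gamma f$ with non-real $\tau$ are therefore independent, and (12) shows that there are none. This proves the claim.

Now $\Theta=Z-EXE$ is Hermitian and $\Gamma\Theta=0$, so $\Theta$ is supported on the corners. Since $Z=E(X+\Theta)E$, the algebra $\mathscr A(W)$ is a boundary algebra.

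Conversely, $X+\Theta$ has $a=b=2$ for the multiplier $z+z^{-1}$. This settles the first kind. For the second kind take
$$W=\lim_{\sigma\to+\infty}(X+\Theta+\sigma f_\infty f_\infty^*-\mathrm iI)^{-1}.$$
This matrix is zero on $f_\infty$ and is the resolvent of the compression on $f_\infty^\perp$, so it generates the algebra. Inversion preserves the rank of a commutator, and a limit cannot increase it. Hence $\rho_{\mathsf{TH}}(W)\le4$. ∎

The nine trigonometric algebras with symmetric generator are boundary algebras. So is $\mathcal C_\varphi$ for every $\varphi\ne\pm1$ of modulus one, because $\Pi_\varphi+\Pi_\varphi^*$ then has the distinct eigenvalues $\zeta+\bar\zeta$, where $\zeta^n=\varphi$. In [TDT] Hankel matrices are handled in $\mathcal C_\varphi$ only for $\varphi=\pm1$, by a separate device. This change of generator covers all the remaining $\varphi$.

We can also replace the bound $8$ of [TDT] with the exact value. For $n\ge10$,
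$$\rho_{\mathsf{TH}}(X_\mu)=4+\#\{i\in\{2,3\}\mid\mu_i\ne1\}.$$
Indeed, the multiplier $z+z^{-1}$ has $a=2$, and $a+b$ equals the right-hand side. An optimal multiplier has $a\le6$. The two kernels of $X_\mu^T-\theta'$ then share a nonzero vector, so the two multipliers coincide.

### 6.3 Hartley-type algebras

These algebras illustrate the third case of Theorem 5.1. In [TDT] four of them are treated, and the Toeplitz matrices are assumed symmetric. All eight can be treated, but the symmetry assumption cannot be dropped.

**Proposition 6.4.** Every Hartley-type algebra has a generator with $\rho_{\mathsf S}\le8$. Each of its generators has $\rho_{\mathsf T}\ge n-2$.

*Proof.* By (1), the algebra is generated by the simultaneously diagonalizable matrices $Y_\varphi$ and $G$. So $Y_\varphi+tG$ is a generator for all but finitely many $t$. Since $J\Pi_\varphi J=\Pi_\varphi^{-1}$ for $\varphi=\pm1$, it has the form $g(\Pi_\varphi)+h(\Pi_\varphi)J$ with $\deg g,\deg h\le2$. Theorem 5.1 gives the first claim.

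Let $W$ be any generator. At least $n-2$ eigenvalues of $\Pi_\varphi$ are non-real. Each conjugate pair gives a two-dimensional eigenspace of $Y_\varphi$, which is invariant under $W$ and $\Pi_\varphi$. On this plane $W$ has distinct eigenvalues and real eigenvectors, while $\Pi_\varphi$ has no real eigenvector. In the eigenbasis of $W$, both off-diagonal entries of $\Pi_\varphi$ are therefore nonzero, and $[W,\Pi_\varphi]$ is invertible on the plane. Since $\Pi_\varphi\in\mathsf T$, the second claim follows. ∎

## 7 Conclusions

Within the range (2), small displacement rank on a whole Toeplitz class has a single cause: the two operator matrices act as a rational multiplier and its transpose on subspaces of small codimension. For one level, the three resulting forms of a generator are those of the $\varphi$-circulant, trigonometric and Hartley-type generators, up to the choice of rational functions and a term of low rank. For several levels, the block shift is already optimal.

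These results concern exact ranks, and operators chosen once for the whole class. They do not address numerical ranks or generators adapted to a single matrix. We do not claim that the constants obtained for the symmetric class are the best possible.
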